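# Cosine-weighted bounds for Ritz values and a logarithmic obstruction to majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed type bound of Massey, Stojanoff and Zárate controls the change in Ritz values by singular values of residuals divided by cosines of principal angles. We ask whether the cosines can be moved to the other side, so that, after a suitable pairing, each cosine weights the change of one Ritz value. A Cantor set construction shows that the resulting submajorization fails with every constant, even if one subspace is invariant and the other has a residual of rank one. For acute angles, the best constant in the trace norm has exact order $\sqrt{2+\log_2\kappa}$, where $\kappa$ bounds the ratio of the largest cosine to the smallest. In the Frobenius and spectral norms, the weighted bound holds with absolute constants for any two subspaces of equal dimension.

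## 1. Introduction

Let $A$ be a self-adjoint $d\times d$ matrix, and let $X,Y$ be $d\times k$ isometries with ranges $\mathcal X,\mathcal Y$. Write $\rho(X)=X^*AX$ for the Rayleigh quotient and $R_X=AX-X\rho(X)$ for the residual. Settling a conjecture of Zhu and Knyazev [ZK], Massey, Stojanoff and Zárate [MSZ, Section 3.1] proved that
$$
|\lambda(\rho(X))-\lambda(\rho(Y))|\prec_w\frac{s(P_{\mathcal Y}R_X)+s(P_{\mathcal X}R_Y)}{\cos\Theta(\mathcal X,\mathcal Y)}\tag{1.1}
$$
whenever all the principal angles are acute. They deduced this from the inequality
$$
|\lambda(C)-\lambda(D)|\prec_w s(T^{-1})\,s(CT-TD),\tag{1.2}
$$
valid for self-adjoint $C,D$ and invertible $T$.

Both bounds have cases of equality, so their constants cannot be lowered. Their form, however, suggests an improvement. One small singular value of $T$ inflates every partial sum on the right of (1.2), whereas for diagonal matrices it affects only one pair of eigenvalues. This leads us to ask for permutations $\pi,\sigma$ such that
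$$
\big(s_i(T)\,|\lambda_{\pi(i)}(C)-\lambda_{\sigma(i)}(D)|\big)_{i=1}^k\prec_w\Gamma\,s(CT-TD).\tag{1.3}
$$
With $\Gamma=1$, this would imply (1.2). It would also be the strongest possible lower bound for the residual in terms of $\lambda(C)$, $\lambda(D)$ and $s(T)$, since it would say that diagonal matrices are extremal. The known bounds [BDK, MSZ] give (1.3) with $\Gamma$ equal to the condition number of $T$.

We show that no absolute constant $\Gamma$ works. We also determine the order of the best constant when the two sides of (1.3) are compared in each of the three classical norms.

| Norm | Assumption on $T$ | Best constant |
|---|---|---|
| spectral | none | bounded by an absolute constant |
| Frobenius | none | at most $8$ |
| trace | condition number at most $\kappa$ | of exact order $\sqrt{2+\log_2\kappa}$ |

These estimates are uniform in $k$, and the permutations may depend on the norm.

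Section 2 fixes the notation. Section 3.1 contains the construction, and Section 3.2 gives the upper bounds and a comparison with earlier work. The upper bounds are proved in the Appendix (Section 4).

## 2. Preliminaries

**Notation and terminology.** We write $\mathcal M_k(\mathbb C)$ for the complex $k\times k$ matrices, $\mathcal H(k)$ for the self-adjoint ones, and $\mathbb I_k=\{1,\dots,k\}$. The vectors $\lambda(\cdot)$ and $s(\cdot)$ list eigenvalues and singular values in non-increasing order, with multiplicity. Operations on vectors are entrywise.

The symbol $\|\cdot\|_p$ denotes the $\ell^p$ norm of a vector or the Schatten norm of a matrix. Thus $p=1,2,\infty$ give the trace, Frobenius and spectral norms. We put $[B,B']=BB'-B'B$. The letter $c$ denotes positive absolute constants, which may change from line to line.

For $x,y\in\mathbb R^k$, the submajorization $x\prec_w y$ means that, for every $j$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $y$. For non-negative vectors it implies $\|x\|_p\le\|y\|_p$ for $1\le p\le\infty$. We refer to [Bh] for its basic properties.

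For $T\in\mathcal M_k(\mathbb C)$, let $J(T)$ be the number of intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$, that contain a singular value of $T$. If $T$ is invertible and $\kappa(T)=s_1(T)/s_k(T)$, then
$$
J(T)\le 2+\log_2\kappa(T).\tag{2.1}
$$

**Principal angles.** The angles $\pi/2\ge\Theta_1\ge\dots\ge\Theta_k\ge0$ between $\mathcal X$ and $\mathcal Y$ are given by $\cos\Theta_i=s_{k+1-i}(X^*Y)$. The orthogonal projection onto $\mathcal X$ is $P_{\mathcal X}$.

## 3. Main results

**Setting 3.1.** Let $A\in\mathcal H(d)$, and let $X,Y$ be $d\times k$ isometries with ranges $\mathcal X,\mathcal Y$. For $C=\rho(X)$, $D=\rho(Y)$ and $T=X^*Y$ we have, as in [ZK, MSZ],
$$
CT-TD=X^*R_Y-R_X^*Y.
$$
Hence
$$
\|CT-TD\|_p\le r_p:=\|P_{\mathcal Y}R_X\|_p+\|P_{\mathcal X}R_Y\|_p.\tag{3.1}
$$

**Definition 3.2.** For $C,D\in\mathcal H(k)$, $T\in\mathcal M_k(\mathbb C)$ and permutations $\pi,\sigma$ of $\mathbb I_k$, set
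$$
e_{\pi,\sigma}=\big(s_i(T)\,|\lambda_{\pi(i)}(C)-\lambda_{\sigma(i)}(D)|\big)_{i\in\mathbb I_k},
\qquad
\Delta_p(C,D,T)=\min_{\pi,\sigma}\|e_{\pi,\sigma}\|_p.
$$

**Remark 3.3.**

1. The number $\Delta_p(C,D,T)$ is the least value of $\|C'T'-T'D'\|_p$ over diagonal matrices with $\lambda(C')=\lambda(C)$, $\lambda(D')=\lambda(D)$ and $s(T')=s(T)$. No lower bound for the residual that uses only these three lists can exceed it.

2. For invertible $T$, relation (1.3) with $\Gamma=1$ implies (1.2), because
$$
|\lambda(C)-\lambda(D)|\prec_w e_{\pi,\sigma}/s(T)\prec_w e_{\pi,\sigma}^{\downarrow}\,s(T^{-1}).
$$
Here $\downarrow$ denotes non-increasing rearrangement.

3. The eigenvalues cannot always be paired in their natural order. Take
$$
C=\operatorname{diag}(1,\dots,k-1,k),\quad D=\operatorname{diag}(1,\dots,k-1,0),\quad T=\operatorname{diag}(1,\dots,1,\varepsilon).
$$
The residual has norm $\varepsilon k$, while every entry of $\lambda(C)-\lambda(D)$ equals $1$.

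### 3.1. A lower bound: the weighted submajorization fails

In the following construction, the spectrum of $D$ approximates a Cantor set and $C$ has an eigenvalue well inside each gap. Every generation of gaps contributes a fixed amount to our lower bound for $\Delta_1$, but only a bounded amount to the *square* of the residual norm.

**Theorem 3.4.** *Let $n\ge1$ and $k=2^n$. There are real symmetric $k\times k$ matrices $C,D,T$, with $T$ positive definite and $\kappa(T)=(11/2)^{n-1}$, such that $CT-TD$ has rank one and*
$$
\Delta_1(C,D,T)\ge\frac{\sqrt{n+1}}{10}\,\|CT-TD\|_1.
$$
*For these matrices, (1.3) forces $\Gamma\ge\frac1{10}\sqrt{1+\log_2k}$, whatever the permutations.*

*Proof.* Put $q=1/11$ and $\gamma=(2q)^{-1}=11/2$. Note that $\sum_{b>a}q^b=q^a/10$. Let $D$ be the diagonal matrix with entries
$$
\mu_\varepsilon=\sum_{a=0}^{n-1}\varepsilon_aq^a,\qquad\varepsilon\in\{-1,1\}^n.
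$$
With $v=k^{-1/2}(1,\dots,1)^t$, define
$$
C=D+4vv^*,\qquad F(x)=v^*(xI-D)^{-1}v=\frac1k\sum_\varepsilon\frac1{x-\mu_\varepsilon}.
$$

*The eigenvalues of $C$.* For a word $w\in\{-1,1\}^a$ of length $|w|=a\in\{0,\dots,n-1\}$, let
$$
x_w=\sum_{b<a}w_bq^b,\qquad I_w=[x_w-q^a/2,\;x_w+q^a/2].
$$
If $u$ is a prefix of $w$ of length $b<a$, then $I_w$ lies within $q^b/10$ of $x_u+w_bq^b$. It follows that the $k-1$ intervals $I_w$ are pairwise disjoint.

Fix $w$ of length $a$. The points $\mu_\varepsilon$ fall into two classes.

- Those for which $\varepsilon$ extends $w$ lie within $q^a/10$ of $x_w-q^a$ or of $x_w+q^a$. Each of these two groups contains a fraction $2^{-a-1}$ of all the points. Their distance to any $x\in I_w$ is between $0.4\,q^a$ and $1.6\,q^a$.
- Those for which $\varepsilon$ first differs from $w$ at position $b<a$ form a fraction $2^{-b-1}$. Their distance to $I_w$ is at least $1.8\,q^b$.

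In particular, $F$ is continuous on $I_w$. The second class contributes to $F$ at most $\sum_{b<a}\gamma^b/3.6\le\gamma^a/16.2$ in modulus. Therefore
$$
F(x_w-q^a/2)\ge\gamma^a\Big(\frac1{1.2}-\frac1{2.8}-\frac1{16.2}\Big)>\frac14.
$$
The same estimate with signs reversed gives $F(x_w+q^a/2)<0$. So there is $\lambda_w\in I_w$ with $F(\lambda_w)=1/4$.

The vector $z_w=(\lambda_wI-D)^{-1}v$ satisfies
$$
v^*z_w=\tfrac14,\qquad Cz_w=Dz_w+v=\lambda_wz_w,\qquad\|z_w\|_2^2\ge2^{-a}(1.6\,q^a)^{-2}.\tag{3.2}
$$
This gives $k-1$ distinct eigenvalues of $C$. Like the $\mu_\varepsilon$, they lie in $[-1.1,1.1]$. The remaining eigenvalue is $\lambda_1(C)\ge v^*Cv=4$.

*The residual.* Define $T$ on the eigenvectors of $C$ by $Tz_w=\gamma^{|w|}z_w$, and let $T$ fix the eigenvector of $\lambda_1(C)$. Then $T$ is positive definite, commutes with $C$, and has $\kappa(T)=\gamma^{n-1}$. Thus
$$
CT-TD=T(C-D)=4\,Tvv^*
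$$
has rank one. By (3.2),
$$
\|CT-TD\|_1^2=16\|Tv\|_2^2\le16+\sum_w\frac{\gamma^{2|w|}}{\|z_w\|_2^2}
\le16+2.56\sum_w2^{-|w|}=16+2.56\,n.
$$
Hence $\|CT-TD\|_1\le4\sqrt{n+1}$.

*The weighted errors.* The distance from $\lambda_w$ to the spectrum of $D$ is at least $0.4\,q^{|w|}$. The distance from $\lambda_1(C)$ is at least $0.4$. These lower bounds are ordered oppositely to the corresponding eigenvalues of $T$. The rearrangement inequality therefore gives, for all $\pi,\sigma$,
$$
\|e_{\pi,\sigma}\|_1\ge0.4+\sum_{a=0}^{n-1}2^a\gamma^a\cdot0.4\,q^a=0.4\,(n+1).
$$
Comparing the last two estimates proves the theorem. ∎

The example can be realized in the Rayleigh–Ritz method.

**Corollary 3.5.** *Let $n\ge1$, $k=2^n$ and $d=2k$. There is a real instance of Setting 3.1 in which $\mathcal X$ is $A$-invariant, $\Theta_1<\pi/2$, $\cos\Theta_k/\cos\Theta_1=(11/2)^{n-1}$, $R_Y$ has rank one, and for all $\pi,\sigma$,*
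$$
\sum_{i=1}^k\cos\Theta_i\,|\lambda_{\pi(i)}(\rho(X))-\lambda_{\sigma(i)}(\rho(Y))|
\ge\frac{\sqrt{n+1}}{10}\,\|P_{\mathcal X}R_Y\|_1
\ge\frac{\sqrt{n+1}}{15}\,\|R_Y\|_1.
$$

*Proof.* Take $C,D,T$ from Theorem 3.4 and rescale $T$ so that $\|T\|_\infty=1/\sqrt2$. With $S=(I-T^2)^{1/2}$, set
$$
A=C\oplus S^{-1}(D-TCT)S^{-1},\qquad X=\begin{pmatrix}I\\0\end{pmatrix},\qquad Y=\begin{pmatrix}T\\S\end{pmatrix}.
$$
Then $R_X=0$, $\rho(X)=C$, $\rho(Y)=D$ and $X^*Y=T$. The upper block of $R_Y$ is $E=CT-TD$. Since $Y^*R_Y=0$, the lower block is $-S^{-1}TE$. Thus $R_Y^*R_Y=E^*S^{-2}E$, so $R_Y$ has rank one and $\|R_Y\|_1\le\sqrt2\,\|E\|_1$. Now apply Theorem 3.4. ∎

### 3.2. Upper bounds and the optimal order

The next result shows that the loss in Theorem 3.4 has the largest possible order in the trace norm. In the other two norms the loss is bounded.

**Theorem 3.6.** *Let $C,D\in\mathcal H(k)$ and $T\in\mathcal M_k(\mathbb C)$. Then*

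1. $\Delta_2(C,D,T)\le8\,\|CT-TD\|_2$;
2. $\Delta_\infty(C,D,T)\le c\,\|CT-TD\|_\infty$;
3. $\Delta_1(C,D,T)\le c\sqrt{J(T)}\,\|CT-TD\|_1$.

The three items are proved in Sections 4.1–4.3. By Remark 3.3, items 1 and 2 determine, up to absolute factors, the least Frobenius and spectral residuals compatible with given $\lambda(C)$, $\lambda(D)$ and $s(T)$. Together with (3.1), they give the following bounds.

**Corollary 3.7.** *In Setting 3.1, with no restriction on the angles, there are permutations $\pi,\sigma$ such that*
$$
\Big(\sum_{i=1}^k\cos^2\Theta_i\,|\lambda_{\pi(i)}(\rho(X))-\lambda_{\sigma(i)}(\rho(Y))|^2\Big)^{1/2}\le8\,r_2.
$$
*There are also permutations $\pi',\sigma'$ such that*
$$
\cos\Theta_i\,|\lambda_{\pi'(i)}(\rho(X))-\lambda_{\sigma'(i)}(\rho(Y))|\le c\,r_\infty\qquad\text{for all }i\in\mathbb I_k.
$$

**Theorem 3.8.** *For $\kappa\ge1$, let $\Gamma_1(\kappa)$ be the least constant such that*
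$$
\min_{\pi,\sigma}\sum_{i=1}^k\cos\Theta_i\,|\lambda_{\pi(i)}(\rho(X))-\lambda_{\sigma(i)}(\rho(Y))|\le\Gamma_1(\kappa)\,r_1
$$
*in every instance of Setting 3.1, of any dimensions, with $\Theta_1<\pi/2$ and $\cos\Theta_k/\cos\Theta_1\le\kappa$. Then*
$$
\tfrac1{16}\sqrt{2+\log_2\kappa}\ \le\ \Gamma_1(\kappa)\ \le\ c\sqrt{2+\log_2\kappa}.
$$
*The lower bound remains true if $\mathcal X$ is required to be $A$-invariant and $R_Y$ to have rank one.*

*Proof.* The upper bound follows from Theorem 3.6(3), (2.1) and (3.1). For the lower bound, apply Corollary 3.5 with $n=1+\lfloor\log_{11/2}\kappa\rfloor$. Since $\log_2(11/2)<2.5$, we have $n+1\ge(2+\log_2\kappa)/2.5$. Finally, $10\sqrt{2.5}<16$. ∎

**Example 3.9.** The constants in items 1 and 2 of Theorem 3.6 cannot be replaced by $1$. Let
$$
C=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad D=-C,\qquad T=\begin{pmatrix}\sqrt3-1&3^{1/4}\\3^{1/4}&0\end{pmatrix}.
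$$
Then $s(T)=(\sqrt3,1)$ and $s(CT-TD)=(3^{1/4},3^{1/4})$. The two pairings of the eigenvalues have errors $(0,2)$ and $(1,1)$. Hence $\Delta_2^2=4>2\sqrt3$ and $\Delta_\infty=\sqrt3>3^{1/4}$.

**Remark 3.10 (Comparison with earlier work).** The commutator inequality of Bhatia, Davis and Kittaneh [BDK] gives
$$
s_k(T)\,|\lambda(C)-\lambda(D)|\prec_w s(CT-TD),
$$
in which every error receives the smallest weight. A Frobenius norm analogue for general Hadamard products was obtained by Li [Li], using a theorem of Elsner and Friedland [EF]. Zhang and Li [ZL] recently proved the Frobenius case of a conjecture from [Li] involving both $T$ and $T^{-1}$.

Neither these results nor (1.2) attach different weights to different errors. For $\Delta_p$, the bounds of [BDK, MSZ] yield the factor $\kappa(T)$. Theorem 3.6 replaces it by a constant for $p=2,\infty$, and by the optimal order $\sqrt{2+\log_2\kappa(T)}$ for $p=1$.

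**Remark 3.11 (Scope).** The improvement matters when the cosines have different orders of magnitude. When all angles are small, (1.1) is preferable because its constant is $1$. Our upper bounds concern three norms, and we do not prove that (1.3) itself holds with $\Gamma$ of order $\sqrt{2+\log_2\kappa(T)}$. As a function of $k$ alone, the best trace norm constant is only shown to lie between multiples of $\sqrt{\log k}$ and $\sqrt k$.

## 4. Appendix

We use two known theorems.

**Theorem 4.1** (Lidskii–Mirsky–Wielandt; see [Bh]). *If $B,B'\in\mathcal H(m)$, then $\|\lambda(B)-\lambda(B')\|_p\le\|B-B'\|_p$ for $1\le p\le\infty$.*

**Theorem 4.2** (Kachkovskiy and Safarov's quantitative form of Lin's theorem [KS, (1.3)]). *There is an absolute constant $c_0$ such that, for all $m$ and all $B_1,B_2\in\mathcal H(m)$, there are commuting $B_1',B_2'\in\mathcal H(m)$ with*
$$
\|B_1-B_1'\|_\infty+\|B_2-B_2'\|_\infty\le c_0\,\|[B_1,B_2]\|_\infty^{1/2}.
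$$

As in [MSZ], a singular value decomposition reduces Theorem 3.6 to the case $T=\operatorname{diag}(t_1,\dots,t_k)\ge0$. We assume this from now on and write
$$
M=\frac{C+D}2,\qquad H=\frac{C-D}2,\qquad K=[M,T],\qquad L=HT+TH.
$$
Then $K$ and $L$ are the skew-adjoint and self-adjoint parts of $E=CT-TD$. In particular,
$$
\|K\|_p\le\|E\|_p,\qquad\|L\|_p\le\|E\|_p,\qquad\|K\|_2^2+\|L\|_2^2=\|E\|_2^2.
$$
Call a smooth real function on $[0,\infty)$ *admissible* if it is constant near $0$ and constant for large arguments. The following estimates are standard.

**Lemma 4.3.** *Let $1\le p\le\infty$ and $\tau>0$, and let $\Pi$ be a spectral projection of $T$.*

1. *If $B_1\le bI$ and $B_2\ge(b+\tau)I$ are self-adjoint, then $\tau\|Z\|_p\le\|ZB_2-B_1Z\|_p$ for every $Z$ of compatible size.*
2. *If $T\ge\tau$ on the range of $\Pi$, then $\|H\Pi\|_p\le\tau^{-1}\|L\Pi\|_p$.*
3. *If $f$ is admissible, then $\|[M,f(T/\tau)]\,\Pi\|_p\le c_f\,\tau^{-1}\|K\Pi\|_p$, where $c_f$ depends only on $f$.*

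*Proof.* Item 1 follows from
$$
Z=\int_0^\infty e^{rB_1}(ZB_2-B_1Z)e^{-rB_2}\,dr.
$$
For item 2, take $B_1=-T$, and let $B_2$ and $Z$ be the restrictions of $T$ and $H$ to the range of $\Pi$. For item 3, extend $f-f(\infty)$ to a smooth compactly supported function on $\mathbb R$, write it as a Fourier integral, and use
$$
[M,e^{irT}]\,\Pi=i\int_0^re^{iuT}\,K\Pi\,e^{i(r-u)T}\,du.\qquad∎
$$

### 4.1. The Frobenius norm

We construct a tight frame adapted to $C$, $D$ and $T$, and select a basis from it by volume sampling [DRVW, Ly]. The next lemma bounds the cost of matching the selected vectors to an orthonormal basis.

**Lemma 4.4.** *Let $\Phi$ be an $N\times k$ isometry and let $b_{\alpha i}\ge0$. For $S\subset\mathbb I_N$ with $|S|=k$, let $\Phi_S$ be the submatrix with rows in $S$. Let $b(S)$ be the minimum of $\sum_{\alpha\in S}b_{\alpha,\pi(\alpha)}$ over bijections $\pi:S\to\mathbb I_k$. Then*
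$$
\sum_S|\det\Phi_S|^2\,b(S)\le\sum_{\alpha,i}b_{\alpha i}|\Phi_{\alpha i}|^2.
$$

*Proof.* By continuity and homogeneity, we may assume that the $b_{\alpha i}$ are integers. Put $\Phi(z)=(\Phi_{\alpha i}z^{b_{\alpha i}})$. Each $z^{-b(S)}\det\Phi(z)_S$ is a polynomial, so
$$
u(z)=\sum_S\big|z^{-b(S)}\det\Phi(z)_S\big|^2
$$
is subharmonic. For $|z|=1$, the columns of $\Phi(z)$ are unit vectors. The Cauchy–Binet formula and Hadamard's inequality then give
$$
u(z)=\det\big(\Phi(z)^*\Phi(z)\big)\le1=u(1).
$$
By the maximum principle, $u(r)\le u(1)$ for $0<r<1$, so $u'(1)\ge0$ along the real axis. Since $\Phi^*\Phi=I$, the derivative of $\det(\Phi(r)^*\Phi(r))$ at $r=1$ equals that of the trace. Consequently,
$$
0\le u'(1)=-2\sum_Sb(S)|\det\Phi_S|^2+2\sum_{\alpha,i}b_{\alpha i}|\Phi_{\alpha i}|^2.\qquad∎
$$

*Proof of Theorem 3.6(1).* By continuity, we may assume $T>0$. Let $g(x)=\sqrt{24}\,x^2(1-x^2)$ on $[0,1]$, and $g(x)=0$ for $x>1$. Then
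$$
\int_0^\infty g(x)^2\,\frac{dx}x=1,\qquad\int_0^\infty g'(x)^2\,\frac{dx}x=16.
$$
Since $\tau g(t/\tau)-\tau g(t'/\tau)=\int_{t'}^tg'(x/\tau)\,dx$, Minkowski's inequality gives
$$
\int_0^\infty\tau^2|g(t/\tau)-g(t'/\tau)|^2\,\frac{d\tau}\tau\le16\,(t-t')^2\qquad(t,t'\ge0).\tag{4.1}
$$

Put $G_\tau=g(T/\tau)$, so that $\int_0^\infty G_\tau^2\,d\tau/\tau=I$, and let
$$
\begin{aligned}
\beta(\tau)&=\tau^2\big(\|CG_\tau-G_\tau M\|_2^2+\|DG_\tau-G_\tau M\|_2^2\big)\\
&=2\tau^2\big(\|[M,G_\tau]\|_2^2+\|HG_\tau\|_2^2\big).
\end{aligned}
$$
Applying (4.1) entrywise, with $t'=0$ for the second term, we obtain
$$
\int_0^\infty\beta(\tau)\,\frac{d\tau}\tau
\le32\sum_{i,j}\big((t_i-t_j)^2|M_{ij}|^2+t_j^2|H_{ij}|^2\big)
\le32\big(\|K\|_2^2+\|L\|_2^2\big).
$$
In a finite-dimensional space, the integral of an integrable function lies in the convex cone generated by its values. So there are finitely many $\tau_l,w_l>0$ with
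$$
\sum_lw_lG_{\tau_l}^2=I,\qquad\sum_lw_l\beta(\tau_l)\le32\|E\|_2^2.
$$

Let $m_1,\dots,m_k$ be an orthonormal eigenbasis of $M$. For $\alpha=(l,j)$, set
$$
\phi_\alpha=\sqrt{w_l}\,G_{\tau_l}m_j,\qquad\tau_\alpha=\tau_l,\qquad x_\alpha=\lambda_j(M).
$$
Then $\sum_\alpha\phi_\alpha\phi_\alpha^*=I$ and
$$
\sum_\alpha\tau_\alpha^2\big(\|(C-x_\alpha I)\phi_\alpha\|_2^2+\|(D-x_\alpha I)\phi_\alpha\|_2^2\big)\le32\|E\|_2^2.\tag{4.2}
$$

Apply Lemma 4.4 with $\Phi_{\alpha i}=\phi_\alpha^*u_i$ and $b_{\alpha i}=\tau_\alpha^2(\lambda_i(C)-x_\alpha)^2$, where $(u_i)$ is an orthonormal eigenbasis of $C$. Apply it again with $D$ in place of $C$. The two isometries differ by a unitary factor on the right, so the probabilities $|\det\Phi_S|^2$ are the same in both cases.

By (4.2), some set $S=\{\alpha_1,\dots,\alpha_k\}$ of positive probability therefore admits permutations $\pi,\sigma$ with
$$
\sum_i\tau_{\alpha_i}^2\big((\lambda_{\pi(i)}(C)-x_{\alpha_i})^2+(\lambda_{\sigma(i)}(D)-x_{\alpha_i})^2\big)\le32\|E\|_2^2.
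$$
We may label $S$ so that $\tau_{\alpha_1}\ge\dots\ge\tau_{\alpha_k}$. The $k-i+1$ independent vectors $\phi_{\alpha_i},\dots,\phi_{\alpha_k}$ lie in the spectral subspace of $T$ for $[0,\tau_{\alpha_i}]$. Hence $s_i(T)\le\tau_{\alpha_i}$, and it follows that $\|e_{\pi,\sigma}\|_2^2\le64\|E\|_2^2$. ∎

### 4.2. The spectral norm

The next lemma is a scale-invariant variant of a known projection form of Lin's theorem; compare [Ha] and [He, Lemma 12.1]. We include a proof because we have no bound on $\|M\|_\infty$. In this subsection, $\|\cdot\|=\|\cdot\|_\infty$.

**Lemma 4.5.** *For each $\tau>0$ there is an orthogonal projection $P$ such that*
$$
\mathbf 1_{[4\tau,\infty)}(T)\le P\le\mathbf 1_{(\tau,\infty)}(T),\qquad\|[M,P]\|\le c\,\tau^{-1}\|K\|.
$$

*Proof.* If $K=0$, take a spectral projection of $T$. Otherwise, rescale $T$ and $M$ so that $\tau=\|K\|=1$. Fix an admissible $f$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Put $G=f(T)$ and $\eta=1/64$.

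By Lemma 4.3(3), $\|[M,G]\|\le c_f$. Apply Theorem 4.2 to $\varepsilon M$ and $G$, with $\varepsilon=\eta^2/(c_0^2c_f)$. This gives commuting self-adjoint $M',G'$ with $\|M-M'\|\le c$ and $\|G-G'\|\le\eta$. The projection $P'=\mathbf 1_{(1/2,\infty)}(G')$ then satisfies $\|[M,P']\|\le c$.

Let $Q_0,Q,Q_1$ be the spectral projections of $T$ for $[0,2]$, $(2,3)$ and $[3,\infty)$. We have
$$
\|P'Q_0\|\le2\|G'Q_0\|\le2\eta,\qquad\|(I-P')Q_1\|\le2\|(I-G')Q_1\|\le2\eta.
$$
For $P''=Q_1+QP'Q$,
$$
P'-P''=P'Q_0-(I-P')Q_1+Q_0P'Q-Q_1(I-P')Q,
$$
so $\|P'-P''\|\le8\eta$.

Fix a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ on $[2,3]$ and vanishes outside $(1,4)$. The function $h=(1-\chi^2)\mathbf 1_{[3,\infty)}$ is admissible. Set
$$
F=h(T)+\chi(T)P'\chi(T).
$$
Then $\|[M,F]\|\le c$. Since $h(T)+\chi(T)P''\chi(T)=P''$, we also have $\|F-P'\|\le16\eta=1/4$. Thus $F$ has no eigenvalue in $(1/4,3/4)$.

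Take $P=\mathbf 1_{(1/2,\infty)}(F)$. By Lemma 4.3(1),
$$
\|[M,P]\|=\|(I-P)MP\|\le2\|[M,F]\|\le c.
$$
Finally, $F$ vanishes on the spectral subspace of $T$ for $[0,1]$ and is the identity on the one for $[4,\infty)$. This gives the required inclusions. ∎

*Proof of Theorem 3.6(2).* By continuity, assume $T>0$. For $j\in\mathbb Z$, let $P_j$ be given by Lemma 4.5 with $\tau=4^j$. Then $P_{j+1}\le P_j$, with $P_j=I$ for very negative $j$ and $P_j=0$ for large $j$. Lemmas 4.3(2) and 4.5 give
$$
\|(I-P_j)MP_j\|+\|HP_j\|\le c\,4^{-j}\|E\|.\tag{4.3}
$$

Let $M_j$ be the compression of $M$ to the range of $P_j-P_{j+1}$. Let $C_j$ be the compression of $C=M+H$ to the range of $I-P_{j+1}$. By (4.3),
$$
\|C_j-(C_{j-1}\oplus M_j)\|\le c\,4^{-j}\|E\|.
$$
Theorem 4.1 gives a bijection from the eigenvalues of $C_{j-1}\oplus M_j$ to those of $C_j$ that moves each by at most this amount.

Compose these bijections as $j$ increases. We obtain a bijection from the eigenvalues of $\bigoplus_iM_i$ to those of $C$, under which an eigenvalue of $M_i$ moves by at most $\sum_{j\ge i}c\,4^{-j}\|E\|$. The same construction applies to $D=M-H$.

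Hence the eigenvalues of $C$ and $D$ can be paired, with one pair for each eigenvalue of each $M_i$. A pair coming from $M_i$ has error at most $c\,4^{-i}\|E\|$. List the pairs by decreasing $i$. If the $r$-th pair comes from $M_i$, then $r>\operatorname{rank}P_{i+1}$, so $s_r(T)<4^{i+2}$. Its weighted error is therefore at most $c\|E\|$. ∎

### 4.3. The trace norm

An *$r$-matching* pairs $r$ eigenvalues of $C$ with $r$ eigenvalues of $D$, counted with multiplicity. Its cost is the sum of the $r$ distances. Let $\omega(r)$ be the least such cost, with $\omega(0)=0$. The function $\omega$ is non-decreasing.

We first nest these matchings, using the doubling method of incremental optimization (see [LNRW]).

**Lemma 4.6.** *There are permutations $\pi,\sigma$ such that*
$$
\sum_{i\le r}|\lambda_{\pi(i)}(C)-\lambda_{\sigma(i)}(D)|\le8\,\omega(r)\qquad\text{for all }r\in\mathbb I_k.
$$

*Proof.* For $m\in\mathbb Z$, let $r_m$ be the largest $r\le k$ with $\omega(r)\le4^m$. We construct nested $r_m$-matchings $N_m$ of cost at most $2\cdot4^m$. Start with an $m$ so negative that $\omega(r_m)=0$, and a matching of cost zero.

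Given $N_{m-1}$, let $N$ be an optimal $r_m$-matching. The symmetric difference of $N$ and $N_{m-1}$ contains $r_m-r_{m-1}$ vertex-disjoint paths whose endpoints are unmatched in $N_{m-1}$ and lie on opposite sides. Add to $N_{m-1}$ the pair of endpoints of each path.

By the triangle inequality, the added cost is at most the sum of the costs of $N_{m-1}$ and $N$. The resulting matching $N_m$ thus has cost at most $4\cdot4^{m-1}+4^m=2\cdot4^m$.

List the pairs in order of appearance. If $r_{m-1}<r\le r_m$, the first $r$ pairs cost at most $2\cdot4^m<8\,\omega(r)$. ∎

Put
$$
\Pi_l=\mathbf 1_{[2^l,2^{l+1})}(T),\qquad a_l=\|K\Pi_l\|_1+\|L\Pi_l\|_1,\qquad n_j=\#\{i:s_i(T)\ge2^j\}.
$$

**Lemma 4.7.** *For every $j\in\mathbb Z$, we have $\omega(n_j)\le c\sum_{l\ge j-1}2^{-l}a_l$.*

*Proof.* Write $\delta=\sum_{l\ge j-1}2^{-l}a_l$ and $P=\sum_{l\ge j-1}\Pi_l$, and let $Q=\mathbf 1_{[0,2^j)}(T)$. Lemma 4.3(2) gives $\|HP\|_1\le\delta$.

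*A commutator estimate.* Let $f$ be smooth, take values in $[0,1]$, and be constant on $[0,1/2]$ and on $[1,\infty)$. Put $Z=[M,f(2^{-j}T)]$. This matrix is skew-adjoint and $(I-P)Z(I-P)=0$. Hence
$$
\|Z\|_1\le2\|ZP\|_1\le2\sum_{l\ge j-1}\|Z\Pi_l\|_1.
$$
For $l=j-1$ and $l=j$, Lemma 4.3(3) gives $\|Z\Pi_l\|_1\le c_f2^{-l}a_l$. For $l>j$,
$$
Z\Pi_l=\big(f(1)I-f(2^{-j}T)\big)\,QM\Pi_l.
$$
Lemma 4.3(1), with gap $2^l-2^j\ge2^{l-1}$, gives $\|QM\Pi_l\|_1\le2^{1-l}a_l$. Therefore
$$
\|[M,f(2^{-j}T)]\|_1\le2\max(c_f,2)\,\delta.\tag{4.4}
$$

*An approximate embedding.* Fix a smooth $\vartheta:[0,\infty)\to[0,\pi/2]$ equal to $0$ on $[0,1/2]$ and to $\pi/2$ on $[1,\infty)$. Put $G=\sin\vartheta(2^{-j}T)$ and $G'=\cos\vartheta(2^{-j}T)$. Then $Vx=(Gx,G'x)$ defines an isometry from $\mathbb C^k$ into $\mathbb C^k\oplus\operatorname{ran}Q$.

Let $D_0$ be the compression of $D$ to $\operatorname{ran}Q$. Set $B=C\oplus D_0$ and $R=BV-VD$. The two blocks of $R$ are
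$$
CG-GD=[M,G]+HG+GH,\qquad Q[D,G']=Q\big([M,G']-[H,G'-I]\big).
$$
Both $G$ and $G'-I$ are contractions supported in the range of $P$. So (4.4) and the bound on $HP$ give $\|R\|_1\le c\,\delta$.

*The matching.* We finish with the classical residual argument (see [SS, Section IV.4]). Since $R^*V$ is self-adjoint, so is
$$
B'=B-RV^*-VR^*(I-VV^*).
$$
Moreover, $B'V=VD$ and $\|B-B'\|_1\le2\|R\|_1$. Thus $\lambda(D)$ is a sublist of $\lambda(B')$. By Theorem 4.1, it can be matched injectively into $\lambda(B)$ at cost at most $2\|R\|_1$.

At most $\operatorname{rank}Q=k-n_j$ eigenvalues of $D$ are matched to eigenvalues of $D_0$. The remaining pairs contain an $n_j$-matching between $C$ and $D$. ∎

*Proof of Theorem 3.6(3).* Choose $\pi,\sigma$ as in Lemma 4.6. Since $t\le\sum_{j:\,2^j\le t}2^j$ for $t\ge0$, Lemma 4.7 gives
$$
\|e_{\pi,\sigma}\|_1\le8\sum_{j\in\mathbb Z}2^j\omega(n_j)
\le c\sum_la_l\sum_{j\le l+1}2^{j-l}=4c\sum_la_l.
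$$
Only $J(T)$ of the projections $\Pi_l$ are nonzero. For a rank one matrix $Z=xy^*$, the Cauchy–Schwarz inequality gives
$$
\sum_l\|Z\Pi_l\|_1=\|x\|_2\sum_l\|\Pi_ly\|_2\le\sqrt{J(T)}\,\|Z\|_1.
$$
The singular value decomposition extends the resulting inequality to every $Z$. Applying it to $K$ and $L$, we obtain $\sum_la_l\le2\sqrt{J(T)}\,\|E\|_1$. ∎
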